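# Random projections for minimum sum-of-squares clustering: a proof by the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Liberti and Manca bounded the loss incurred when the minimum sum-of-squares clustering problem is solved approximately after a random projection with independent isotropic sub-Gaussian rows. We prove their bound, for every distortion parameter $\delta\in(0,1)$, from one standard tail estimate and the triangle inequality. The proof replaces each centroid found in the projected space by the optimal centroid whose image is nearest. For $k$ clusters, target dimension $d$ and sub-Gaussian norm $K$, the bound fails with probability at most $k^2e^{-d\delta^2/(4K^4)}$. A separate short argument shows that, for the same projections, $O(K^4\varepsilon^{-2}\ln(k/\eta))$ dimensions preserve the cost of every clustering within $1\pm\varepsilon$ with probability at least $1-\eta$.

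**Keywords** k-means, random projections, dimensionality reduction, side constraints.

## 1 Introduction

Clustering high-dimensional data is expensive, so one often clusters a low-dimensional image of the data instead. We study the loss of quality that this causes in the following problem.

> **Minimum Sum-of-Squares Clustering (MSSC).** Given $k\ge2$ and a matrix $P\in\mathbb R^{m\times n}$ with columns $p_1,\dots,p_n$, find a partition $\mathcal C$ of $\{1,\dots,n\}$ into $k$ clusters which minimizes
> $$f(\mathcal C,P)=\sum_{C\in\mathcal C}\sum_{i\in C}\Big\|p_i-\frac1{|C|}\sum_{\ell\in C}p_\ell\Big\|^2 .$$

Let $T$ be a $d\times m$ Random Projection (RP) with independent isotropic sub-Gaussian rows. The main theorem of Liberti and Manca [6, Thm. 4.12] says that, with high probability, a $\gamma$-approximate clustering of $TP$ is a $\phi(\delta,\gamma)$-approximate clustering of $P$, where

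$$\phi(\delta,\gamma)=\left(1+\frac{(2-\delta^2)(\sqrt\gamma+1)\sqrt{1+\delta}}{1-\delta}+\frac\delta2\right)^2. \tag{1}$$

Here $\delta\in(0,1)$ is the error term of the additive Johnson-Lindenstrauss Lemma (JLL), recalled in Sect. 3.2. Their proof goes through eight auxiliary results, and uses singular value decompositions, pseudoinverses and approximate matrix products.

This paper makes two contributions, both for the same class of RPs:

- a proof of the bound in Eq. (1), with an explicit failure probability, whose deterministic part is one chain of triangle inequalities per point (Thm. 3.1);
- a short proof that a target dimension logarithmic in $k$ preserves the cost of all clusterings almost exactly, with high probability (Thm. 4.2).

The first consists of Lemma 2.1 and Sect. 3.1, and does not depend on the second.

Sect. 2 fixes notation, proves the tail estimate and surveys earlier work. Sect. 3 proves the theorem of [6] and compares the proof with the shortest earlier one we know. Sect. 4 proves the sharper result.

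## 2 Preliminary notions

### 2.1 The MSSC problem

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A *clustering* is a partition of $\{1,\dots,n\}$ into at most $k$ non-empty clusters. In the notation of [6], $f(\mathcal C,P)=\|P^\top-XX^\top P^\top\|_F^2$, where $X$ is the cluster indicator matrix of $\mathcal C$. Sect. 3 uses two facts about centroids: linear maps send centroids to centroids, and the centroid of a cluster minimizes the sum of squared distances to its points.

We optimize over an arbitrary non-empty family $\mathcal F$ of clusterings. Taking all partitions into $k$ clusters gives the MSSC. Smaller families encode side constraints on the assignment, such as must-link, cannot-link and cardinality constraints, but not constraints on the centroids. Both $P$ and $\mathcal F$ are fixed before $T$ is sampled.

### 2.2 Random projections

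As in [6], an RP is a matrix $T=T'/\sqrt d$, where the rows $T'_1,\dots,T'_d$ of $T'$ are independent, isotropic, and of sub-Gaussian norm at most $K$. This means that, for every $h\le d$ and every unit vector $x\in\mathbb R^m$,

$$\mathbb E\langle T'_h,x\rangle^2=1,\qquad \mathbb E\exp\big(\langle T'_h,x\rangle^2/K^2\big)\le2 .$$

In particular $1+K^{-2}\le 2$, so $K\ge1$. The next lemma is a standard form of Bernstein's inequality [9, Sect. 2.8]. We prove it to keep the paper self-contained. It applies in particular to vectors, seen as one-column matrices.

**Lemma 2.1** *Let $A$ be a fixed matrix with $m$ rows and $\|A\|_F=1$. Then*

$$\mathbb E\exp\big(\lambda(\|TA\|_F^2-1)\big)\le\exp(\lambda^2K^4/d)\qquad\text{for }|\lambda|\le d/K^2. \tag{2}$$

*For $\delta\in(0,1)$, each of the events $\|TA\|_F^2>1+\delta$ and $\|TA\|_F^2<1-\delta$ has probability at most $e^{-d\delta^2/(4K^4)}$.*

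*Proof* The variable $V_h=\|T'_hA\|^2/K^2$ is a convex combination of the variables $\langle T'_h,x\rangle^2/K^2$, where $x$ ranges over the normalized non-zero columns of $A$. Hence $\mathbb EV_h=K^{-2}$ and $\mathbb Ee^{V_h}\le2$. For $|s|\le1$ and $v\ge0$, comparing power series gives $e^{sv}\le1+sv+s^2(e^v-1)$, so

$$\mathbb Ee^{sV_h}\le1+sK^{-2}+s^2\le\exp(sK^{-2}+s^2).$$

Taking $s=\lambda K^2/d$ and multiplying over $h\le d$ gives Eq. (2). The tail bounds follow from Markov's inequality with $\lambda=\pm d\delta/(2K^4)$. □

### 2.3 Application of RPs to the MSSC

The MSSC cost is a non-negative combination of squared pairwise distances. The JLL [5] therefore preserves all costs within $1\pm\varepsilon$ when $d=O(\varepsilon^{-2}\ln n)$. This folklore argument is very short, but it needs $d$ to grow with $n$.

Boutsidis, Zouzias and Drineas [2], building on Sarlós [8], removed the dependence on $n$. They obtained the ratio $2+\varepsilon$ with $d=O(k/\varepsilon^2)$, and the proof in [6] adapts theirs. Cohen, Elder, Musco, Musco and Persu [3] obtained $1+\varepsilon$ with $d=O(k/\varepsilon^2)$, and $9+\varepsilon$ with $d=O(\varepsilon^{-2}\ln k)$. The proof of the latter result [3, Thm. 19] is the closest earlier work, and we discuss it in Sect. 3.3.

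Becchetti et al. [1] reached $1+\varepsilon$ with a dimension logarithmic in $k$ and doubly logarithmic in $n$. Independently, Makarychev, Makarychev and Razenshteyn [7] reached $1+\varepsilon$ with $d=O(\varepsilon^{-2}\ln(k/\varepsilon))$, for every fixed power (at least one) of the distance. Their proof rests on a sparse subgraph theorem and a robust version of Kirszbraun's extension theorem.

## 3 The approximation guarantee

### 3.1 Rounding to an optimal centroid

To bound the cost of a cluster from above, it is enough to exhibit one good centre for it. We choose this centre among the $k$ optimal centroids.

**Theorem 3.1** *Let $T$ be an RP as in Sect. 2.2, and let $\delta\in(0,1)$. With probability at least $1-k^2e^{-d\delta^2/(4K^4)}$, the following holds for every $\gamma\ge1$. Every clustering $\mathcal C$ with $f(\mathcal C,TP)\le\gamma\min_{\mathcal F}f(\cdot,TP)$ satisfies*

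$$f(\mathcal C,P)\le\left(1+2(\sqrt\gamma+1)\sqrt{\frac{1+\delta}{1-\delta}}\right)^2\min_{\mathcal F}f(\cdot,P)\le\phi(\delta,\gamma)\min_{\mathcal F}f(\cdot,P).$$

*Proof* Fix $\mathcal C^*\in\mathcal F$ optimal for $P$. Let $Y$ be its set of centroids, and let $c_i\in Y$ be the centroid assigned to $p_i$. Let $E$ be the matrix with columns $e_i=p_i-c_i$, so that $\|E\|_F^2=f(\mathcal C^*,P)$ and $\|TE\|_F^2=f(\mathcal C^*,TP)$. By Lemma 2.1 and a union bound over at most $\binom k2+1\le k^2$ events, with the stated probability we have

$$\|TE\|_F\le\sqrt{1+\delta}\,\|E\|_F,\qquad \sqrt{1-\delta}\,\|y-y'\|\le\|Ty-Ty'\|\quad\forall y,y'\in Y. \tag{3}$$

For each cluster of $\mathcal C$, take the centroid of its projected points, and choose a point of $Y$ whose image is nearest to that centroid. For each index $i$ in the cluster, call these two points $z_i$ and $y_i$. Since $c_i\in Y$, we have $\|Ty_i-z_i\|\le\|Tc_i-z_i\|$. Therefore

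$$\sqrt{1-\delta}\,\|c_i-y_i\|\le\|Tc_i-Ty_i\|\le2\|Tc_i-z_i\|\le2\big(\|Te_i\|+\|Tp_i-z_i\|\big). \tag{4}$$

We insert this into $\|p_i-y_i\|\le\|e_i\|+\|c_i-y_i\|$ and take Euclidean norms over $i\le n$. Since $y_i$ is constant on each cluster, we get

$$\sqrt{f(\mathcal C,P)}\le\Big(\sum_i\|p_i-y_i\|^2\Big)^{1/2}\le\|E\|_F+\frac{2}{\sqrt{1-\delta}}\Big(\|TE\|_F+\sqrt{f(\mathcal C,TP)}\Big).$$

By hypothesis, $f(\mathcal C,TP)\le\gamma\|TE\|_F^2$, so Eq. (3) gives the first claimed inequality. The second follows from $2\sqrt{1-\delta}\le2-\delta\le2-\delta^2$. □

### 3.2 Applicability to the parameters of the additive JLL

In [6], $\delta$ is the error term of the additive JLL [9, Prop. 9.3.2] for a set $S\subset\mathbb R^m$:

$$\delta=\frac{\kappa K^2w(S)}{\sqrt d}. \tag{5}$$

Here $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ a standard Gaussian vector, and $\kappa$ is an unspecified universal constant. The additive JLL remains true when $\kappa$ is increased, so $\kappa$ may be taken as large as needed.

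The statement of [6, Thm. 4.12] does not name $S$, and leaves the condition $\delta<1$ implicit. Its proof requires $S$ to contain $k$ orthonormal vectors, namely those appearing in the proof of [6, Cor. 4.7]. The expected maximum of $k$ independent standard Gaussians is at least $c\sqrt{\ln k}$ for a universal $c>0$ [9, Sect. 2.5]. Any such $S$ therefore has $w(S)\ge c\sqrt{\ln k}$, which is all that we need.

**Corollary 3.2 ([6, Thm. 4.12])** *Let $w(S)\ge c\sqrt{\ln k}$ and $\kappa\ge4/c$, and suppose that the $\delta$ of Eq. (5) is less than $1$. Suppose that an algorithm with input $P,k,T$ returns a $\gamma$-approximate clustering of $TP$ with probability at least $1-\eta$. Then its output is a $\phi(\delta,\gamma)$-approximate clustering of $P$ with probability at least $1-\eta-e^{-\kappa^2w(S)^2/8}$.*

*Proof* By Eq. (5), the failure probability in Thm. 3.1 is $k^2e^{-\kappa^2w(S)^2/4}$, and $\ln(k^2)\le\kappa^2w(S)^2/8$. □

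The term $e^{-\kappa^2w(S)^2/8}$ is at most $k^{-c^2\kappa^2/8}$, hence below $0.01$ for a suitable universal $\kappa$. It decays exponentially in $d\delta^2/K^4$, whereas the Chebyshev estimate in [6, Lemma 4.9] decays only polynomially.

### 3.3 Comparison with the proof of Cohen et al. [3]

The idea of requiring only Eq. (3), which concerns the optimal centroids and the residual $E$, is due to [3, Thm. 19]. Rounding to the nearest admissible centre at the price of a factor 2 is a standard device in metric clustering, see e.g. [4]. Lifting a projected centre to the original space also occurs in [7], by means of extension theorems. Our contribution is to combine Eq. (3) with this rounding.

Starting from Eq. (3), the proof in [3] writes the cost of a clustering through an orthogonal projection matrix. It uses the contraction property of this matrix to pass from $P$ to the auxiliary instance $P-E$. It rewrites the cost of that instance in terms of pairwise distances in order to pass to $T(P-E)$. It then uses contraction again to reach $TP$.

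Eq. (4) replaces all of these steps, and needs no projection matrix, auxiliary instance or pairwise formula. Indeed, Eq. (4) is valid for any map between metric spaces that satisfies the second condition in Eq. (3), whereas the pairwise formula is specific to squared Euclidean distances.

The saving over [3] is smaller than the saving over [6], since the proof in [3] is already short. It also has a price: the argument of [3] gives the first bound of Thm. 3.1 without the factor 2. This does not affect the theorem of [6], because Eq. (1) already allows for that factor.

## 4 Preserving the cost of every clustering

We now show that Lemma 2.1 also suffices to remove the constant factor altogether. The four-term expansion below follows the pattern of [3, Sect. 4], and expected excess distortions are used in [7, Defn. 2.1]. The step we have not seen elsewhere is to truncate the errors in *inner products* and apply the Cauchy-Schwarz inequality to the excess only. This replaces the sparse subgraph and extension theorems of [7].

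Fix $\varepsilon\in(0,1)$ and let $t=d\varepsilon^2/(4K^4)$. For $u,v\in\mathbb R^m$, define

$$M(u,v)=\langle Tu,Tv\rangle-\langle u,v\rangle,\qquad \xi(u,v)=\max\Big(0,\frac{|M(u,v)|}{\|u\|\|v\|}-\varepsilon\Big),$$

with $\xi(u,v)=0$ if $u$ or $v$ is zero. Note that $\xi$ is unchanged when either argument changes sign, and that

$$|M(u,v)|\le\big(\varepsilon+\xi(u,v)\big)\|u\|\|v\|. \tag{6}$$

**Lemma 4.1** *If $t\ge1$, then $\mathbb E\,\xi(u,v)^2\le\varepsilon^2e^{-t}$ for all fixed $u,v\in\mathbb R^m$.*

*Proof* We may assume that $u,v$ are unit vectors. We have $4M(u,v)=M(u+v,u+v)-M(u-v,u-v)$ and $\|u+v\|^2+\|u-v\|^2=4$. So $M(u,v)$ is a convex combination of $M(x,x)$ and $-M(x',x')$ for fixed unit vectors $x,x'$.

Let $\lambda=2t/\varepsilon$, which is at most $d/K^2$. By convexity and Eq. (2), $\mathbb Ee^{\pm\lambda M(u,v)}\le e^t$. Since $\max(0,a)^2\le e^a$ for every real $a$,

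$$\lambda^2\,\mathbb E\,\xi(u,v)^2\le\mathbb Ee^{\lambda|M(u,v)|-2t}\le2e^{-t}.$$

Finally, $2/\lambda^2=\varepsilon^2/(2t^2)\le\varepsilon^2$. □

**Theorem 4.2** *Let $T$ be an RP as in Sect. 2.2, and let $\varepsilon\in(0,1)$. With probability at least $1-(k^2+1)e^{-d\varepsilon^2/(4K^4)}$, every clustering $\mathcal C$ satisfies*

$$|f(\mathcal C,TP)-f(\mathcal C,P)|\le24\,\varepsilon\,f(\mathcal C,P).$$

*Proof* Since $k\ge2$, the claim is vacuous for $t<1$, so assume $t\ge1$. Define $Y,c_i,e_i,E$ as in Thm. 3.1, for a clustering $\mathcal C^*$ that is optimal among all clusterings. Let $R=\|E\|_F$ and $\pi_i=\|e_i\|^2/R^2$, with $\pi_i=0$ if $R=0$. Let $D$ contain one difference $y-y'$ for each unordered pair of distinct points of $Y$. Consider

$$Z_1=\sum_{u\in D}\xi(u,u)^2,\qquad Z_2=\sum_i\pi_i\sum_{u\in D}\xi(u,e_i)^2,$$

$$Z_3=\sum_i\pi_i\,\xi(e_i,e_i)^2,\qquad Z_4=k\sum_{i,\ell}\pi_i\pi_\ell\,\xi(e_i,e_\ell)^2 .$$

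By Lemma 4.1, their sum has expectation at most $(2|D|+1+k)\varepsilon^2e^{-t}\le(k^2+1)\varepsilon^2e^{-t}$. By Markov's inequality, all four are at most $\varepsilon^2$ with the stated probability. We work on this event, which does not depend on $\mathcal C$.

Given $\mathcal C$, let $W_{i\ell}=1/|C|$ if $i$ and $\ell$ lie in the same cluster $C$, and $W_{i\ell}=0$ otherwise. Then $W$ is symmetric, its rows sum to $1$, and $\sum_{i,\ell}W_{i\ell}^2\le k$. For any matrix $Q$ with columns $q_1,\dots,q_n$ we have the standard identity

$$f(\mathcal C,Q)=\frac12\sum_{i,\ell}W_{i\ell}\|q_i-q_\ell\|^2. \tag{7}$$

Let $u_{i\ell}=c_i-c_\ell$, which is zero or lies in $\pm D$. Let $b=\sqrt{f(\mathcal C,P-E)}$, so that $\sum_{i,\ell}W_{i\ell}\|u_{i\ell}\|^2=2b^2$. Expanding $p_i-p_\ell=u_{i\ell}+e_i-e_\ell$ in Eq. (7), and using $u_{\ell i}=-u_{i\ell}$, we obtain

$$\begin{aligned}f(\mathcal C,TP)-f(\mathcal C,P)={}&\frac12\sum_{i,\ell}W_{i\ell}M(u_{i\ell},u_{i\ell})+2\sum_{i,\ell}W_{i\ell}M(u_{i\ell},e_i)\\&+\sum_iM(e_i,e_i)-\sum_{i,\ell}W_{i\ell}M(e_i,e_\ell).\end{aligned}$$

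We bound the absolute values of the four terms using Eq. (6) and the Cauchy-Schwarz inequality.

1. The first is at most $(\varepsilon+\sqrt{Z_1})\,b^2\le2\varepsilon b^2$.

2. Let $s_i=\max_\ell\xi(u_{i\ell},e_i)$, so that $\sum_i\pi_is_i^2\le Z_2$. The second is at most
$$2\Big(\sum_{i,\ell}W_{i\ell}\|u_{i\ell}\|^2\Big)^{1/2}\Big(\sum_i\|e_i\|^2(\varepsilon+s_i)^2\Big)^{1/2}\le2\sqrt2\,bR\,(\varepsilon+\sqrt{Z_2})\le4\sqrt2\,\varepsilon bR .$$

3. The third is at most $(\varepsilon+\sqrt{Z_3})R^2\le2\varepsilon R^2$.

4. The fourth is at most
$$\varepsilon\sum_{i,\ell}W_{i\ell}\|e_i\|\|e_\ell\|+\Big(\sum_{i,\ell}W_{i\ell}^2\Big)^{1/2}\Big(\sum_{i,\ell}\|e_i\|^2\|e_\ell\|^2\xi(e_i,e_\ell)^2\Big)^{1/2}\le(\varepsilon+\sqrt{Z_4})R^2\le2\varepsilon R^2 .$$

These bounds add up to $2\varepsilon(b+\sqrt2R)^2$. By optimality of $\mathcal C^*$, we have $R\le\sqrt{f(\mathcal C,P)}$. By Eq. (7), $\sqrt{f(\mathcal C,\cdot)}$ is a seminorm, and $f(\mathcal C,E)\le R^2$. Hence $b\le\sqrt{f(\mathcal C,P)}+R\le2\sqrt{f(\mathcal C,P)}$. The result follows from $2(2+\sqrt2)^2<24$. □

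After rescaling $\varepsilon$, Thm. 4.2 shows that $d=O(K^4\varepsilon^{-2}\ln(k/\eta))$ preserves all costs within $1\pm\varepsilon$ with probability at least $1-\eta$. Compared with [7], the dimension has no $\ln(1/\varepsilon)$ term. On the other hand, our proof covers only squared distances and the RPs of Sect. 2.2.

**Remark 4.3** Take $\varepsilon=1/40$ in Thm. 4.2. With probability at least $1-(k^2+1)e^{-d/(6400K^4)}$, every $\gamma$-approximate clustering of $TP$ is a $4\gamma$-approximate clustering of $P$. Since $4\gamma\le\phi(\delta,\gamma)$ for all $\delta\in[0,1)$, Eq. (1) holds with this probability however $S$ and $\kappa$ are chosen in Eq. (5), provided that $\delta<1$.

## 5 Conclusion

The guarantee of Liberti and Manca holds whenever the projection neither shrinks the distances between optimal centroids too much nor inflates the optimal cost too much. One tail estimate gives both conditions, and the triangle inequality then gives the bound. With the pairwise formula and the Cauchy-Schwarz inequality, the same estimate gives near-exact preservation of every clustering cost, in a dimension logarithmic in $k$. Both results allow arbitrary side constraints on the assignment of points to clusters, as long as these are fixed before the projection is sampled.

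## References

1. Becchetti, L., Bury, M., Cohen-Addad, V., Grandoni, F., Schwiegelshohn, C.: Oblivious dimension reduction for $k$-means: Beyond subspaces and the Johnson-Lindenstrauss lemma. In: Proceedings of STOC, pp. 1039–1050. ACM (2019)
2. Boutsidis, C., Zouzias, A., Drineas, P.: Random projections for $k$-means clustering. In: Advances in Neural Information Processing Systems, pp. 298–306 (2010)
3. Cohen, M., Elder, S., Musco, C., Musco, C., Persu, M.: Dimensionality reduction for $k$-means clustering and low rank approximation. In: Proceedings of STOC, pp. 163–172. ACM (2015). Numbering as in arXiv:1410.6801
4. Guha, S., Meyerson, A., Mishra, N., Motwani, R., O'Callaghan, L.: Clustering data streams: Theory and practice. IEEE Transactions on Knowledge and Data Engineering **15**(3), 515–528 (2003)
5. Johnson, W., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics **26**, 189–206 (1984)
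6. Liberti, L., Manca, B.: Side-constrained minimum sum-of-squares clustering: Mathematical programming and random projections. Journal of Global Optimization **83**(1), 83–118 (2022). Numbering as in the authors' manuscript
7. Makarychev, K., Makarychev, Y., Razenshteyn, I.: Performance of Johnson-Lindenstrauss transform for $k$-means and $k$-medians clustering. In: Proceedings of STOC. ACM (2019). Numbering as in arXiv:1811.03195
8. Sarlós, T.: Improved approximation algorithms for large matrices via random projections. In: Proceedings of FOCS, pp. 143–152. IEEE (2006)
9. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
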